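# When Output Measurements Determine a Globally Lipschitz Time-delay System up to a Linear Change of State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retarded systems with finitely many point delays, linear input and output maps, and a globally Lipschitz drift are studied when the order, the delays and the drift are all unknown. The plant is assumed to be controllable by large inputs and to have no unobservable linear subspace. It is proved that every model of this class with the same zero-state response to all inputs has at least the order of the plant. If the orders agree, the two systems differ by a *linear* change of state whose entries are ratios of delay operators. No smoothness, stability or matching condition is needed. For a drift that is linear plus sublinear, two Kalman rank conditions imply the assumptions. For a drift that is linear plus bounded, the assumptions are necessary and sufficient. If plant and model are globally exponentially stable, one fixed unbounded input suffices, whatever the initial functions. All results concern exact data.

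## 1. Introduction

An identifier can only recover what the measurements determine. For minimal linear systems without delays, they determine the equations up to a linear change of state (Kalman, 1963), and the theory of systems over rings carries this over to linear delay systems (Sontag, 1976). For minimal analytic systems without delays, the ambiguity grows to an arbitrary diffeomorphism (Sussmann, 1977).

A linear delay system with measured state is identifiable exactly when it is weakly controllable (Belkoura and Orlov, 2002; Orlov et al., 2003). For nonlinear delay systems of a given parametric form, there are algebraic tests (Zhang et al., 2006; Anguelova and Wennberg, 2008) and a test by linearization (Jauberthie and Travé-Massuyès, 2010). The last paper asks for conditions that are also necessary. Boussard et al. (2026) treat delay systems driven by nondegenerate noise. Uniqueness theorems with unknown nonlinearities and hidden variables are known for special structures: one nonlinear element (Boyd and Chua, 1985), generic neural networks (Albertini and Sontag, 1993), and additive discrete-time networks with a known graph and all nodes excited (Vizuete and Hendrickx, 2024).

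Furtat and Orlov (2020) design an adaptive identifier for delay plants with linear, globally Lipschitz and output-dependent terms. Their nonlinearities are known, their uncertainty is matched, and their delays come from a known finite list. Identifiability from the output is postulated in their Assumption 4, and its study for multivariable plants is left open.

The present paper addresses that question without such prior information. Global Lipschitz continuity, usually a technical convenience, turns out to exclude nonlinear changes of state. The contributions are:

(i) a Kalman-type isomorphism theorem for multivariable, nonsmooth, globally Lipschitz delay systems, under controllability and observability assumptions on the plant alone;

(ii) a necessary and sufficient identifiability criterion for plants with a bounded Lipschitz nonlinearity;

(iii) consequences for a single experiment on stable systems, for the delays of additive networks, and for input-matched polynomial output terms.

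Two ideas are borrowed. Large short pulses create new input directions, as in Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005). The Borsuk–Ulam theorem bounds a dimension from below, as in DeVore et al. (1989).

Section 2 states the problem, Section 3 proves (i), and Sections 4 and 5 prove (ii) and (iii). Examples and conclusions are given in Sections 6 and 7.

*Notations.* Vectors carry the maximum norm. A *signal* is a function on $\mathbb R$ that vanishes on a left half-line. A family of continuous signals is *compact* if its members vanish on a common half-line and it is compact for locally uniform convergence.

Let $\Lambda$ be the set of real series $a=\sum_\theta a(\theta)z^\theta$ whose exponents lie in a translate of a finitely generated additive semigroup of $[0,\infty)$. After division by its first term, a nonzero series has its exponents in such a semigroup and is inverted by a geometric series. Hence $\Lambda$ is a field. It acts on signals by the locally finite sums
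$$(a\xi)(t)=\sum_\theta a(\theta)\xi(t-\theta).$$
The finite series form a ring $\mathcal R$. A vector over $\Lambda$ is also regarded as a signal, namely its coefficient function. Ranks and images of matrices, and subspaces of $\Lambda^n$, are taken over $\Lambda$. If $V=\operatorname{Im}Q$, the signals $Q\xi$ are called *$V$-valued*.

## 2. Problem Formulation

The plant is
$$
\begin{aligned}
\dot x(t)&=f\big(x(t-\tau_0),\dots,x(t-\tau_k)\big)+\sum_{i=0}^kB_iu(t-\tau_i),\\
y(t)&=\sum_{i=0}^kC_ix(t-\tau_i).
\end{aligned}\tag{1}
$$
Here $x(t)\in\mathbb R^n$, the input and output have arbitrary dimensions, and $0=\tau_0<\dots<\tau_k$ are arbitrary real numbers. The function $f$ is globally Lipschitz with constant $L$, and $f(0)=0$. We abbreviate (1) as
$$\dot x=F(x)+Bu,\qquad y=Cx.$$
The operator $F$ acts on all signals and maps $\mathcal R^n$ into itself. The *input-output map* sends each locally bounded measurable signal $u$ to the output of the solution that starts from rest.

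A *model* $(\tilde F,\tilde B,\tilde C)$ is any system of the form (1), with its own order $\tilde n$, delays and Lipschitz constant. It is *linearly equivalent* to the plant if $\tilde n=n$ and some $T\in GL_n(\Lambda)$ satisfies
$$\tilde B=TB,\qquad \tilde CT=C,\qquad \tilde F(T\xi)=TF(\xi)\quad\text{for all signals }\xi.\tag{2}$$
In that case $\tilde x=Tx$, so no experiment separates the two systems.

Let $Q$ be a matrix over $\mathcal R$ with $n$ rows, and put $V=\operatorname{Im}Q$. A vector $w\in\mathcal R^n\setminus V$ is a *growth direction* of $Q$ if
$$F(Q\eta_\nu)/M_\nu\longrightarrow w\pmod V\tag{3}$$
for some numbers $M_\nu\to+\infty$ and some vectors $\eta_\nu$ over $\mathcal R$ with exponents in one finite set. The classes in (3) lie in a finite-dimensional real space, so the limit has its usual meaning.

**Assumption 1** (controllability at infinity). Whenever $\operatorname{Im}B\subseteq\operatorname{Im}Q\ne\Lambda^n$, there are growth directions $w_1,\dots,w_r$ of $Q$, $r\ge1$, and nonzero $\alpha_i\in\Lambda$ with nonnegative coefficients, such that
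$$\alpha_1w_1+\dots+\alpha_rw_r\in\operatorname{Im}Q.\tag{4}$$

Call a subspace $W\subseteq\ker C$ *hidden* if $F(\xi+w)-F(\xi)$ is $W$-valued for every signal $\xi$ and every $W$-valued signal $w$.

**Assumption 2.** The only hidden subspace is $\{0\}$.

Assumption 1 says that large motions in the available directions produce a new direction which can also be reversed. Assumption 2 says that no linear part of the state can be discarded.

Suppose, in particular, that $F(x)=Ax+\varphi(x)$, where $\varphi$ is *sublinear*, that is, $o(|X|)$ as the vector $X$ of its arguments tends to infinity. Then both assumptions follow from
$$\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n,\tag{5}$$
$$\operatorname{rank}\operatorname{col}\{C,CA,\dots,CA^{n-1}\}=n.\tag{6}$$
Indeed, by (5) some column $q$ of $Q$ has $Aq\notin\operatorname{Im}Q$, and both $\pm Aq$ are growth directions. Also $F(\lambda w)/\lambda\to Aw$ pointwise, so a hidden subspace is $A$-invariant and vanishes by (6). Condition (5) is the weak controllability of the linear theory.

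**Remark 1.** Assumption 1 also admits drifts that are not asymptotically linear. Let $B=be_1\ne0$. Suppose that, for each $i<n$, equation $i+1$ involves $x_1,\dots,x_i$ only through an additive term $\sigma_i(x_i(t-\tau))$, where $\sigma_i(s)/s$ has nonzero limits of the same sign at $\pm\infty$.

Let $e_{i+1}$ be the first coordinate vector outside $\operatorname{Im}Q$, and choose $\eta$ over $\mathcal R$ with $Q\eta=qe_i\neq0$. The sequences $\pm\nu\eta$ give growth directions $b_\pm e_{i+1}$ whose first coefficients have opposite signs. Start from $b_+$, and repeatedly cancel the first remaining term by a positive multiple of a shift of $b_+$ or $b_-$. This yields (4).

The plant is called *identifiable* if every model of order at most $n$ with the same input-output map is linearly equivalent to it. The objective is to decide when this holds.

## 3. Identifiability under unknown order, delays and nonlinearity

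**Theorem 1.** *Let plant (1) satisfy Assumptions 1 and 2. Then every model with the same input-output map has order $\tilde n\ge n$. If $\tilde n=n$, then (2) holds with a unique $T$, whose entries are ratios of elements of $\mathcal R$.*

**Proof.** The proof has five steps. For a locally integrable signal $h$, let $x[h]$ be the signal that solves
$$x=h+\int_{-\infty}^{t}F(x).$$
By Gronwall's inequality, $x[h]-h$ is continuous. On bounded intervals, and for a fixed starting time, it depends Lipschitz continuously in the uniform norm on $h\in L^1$. The response to $u$ is $x[BU]$ with $U=\int u$. By density, equality of the input-output maps gives
$$Cx[BU]=\tilde C\tilde x[\tilde BU]\quad\text{for all continuous signals }U.\tag{7}$$

### 3.1 New input directions

Say that a subspace $V$ *imitates* a set $\mathcal S$ of continuous signals if there is $\kappa\ge0$ with the following property. Take any compact families $\mathcal H$ and $\mathcal K\subseteq\mathcal S$, any time $t_1$ and any $\varepsilon>0$. Then there are a set $Z$ of measure less than $\varepsilon$ and a continuous map $s\mapsto v_s$, from $\mathcal K$ to continuous $V$-valued signals, such that
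$$|x[h+v_s](t)-x[h+s](t)|<\varepsilon\qquad(h\in\mathcal H,\ s\in\mathcal K,\ t\le t_1,\ t\notin Z).$$
Moreover, if all members of $\mathcal K$ vanish before $t_*$, then all $v_s$ vanish before $t_*-\kappa$.

Imitations can be composed. The terms of a sum can also be imitated in turn, the other terms being absorbed into $\mathcal H$.

**Lemma 1.** *Consider any system (1), and let $V=\operatorname{Im}Q$.*

*(a) If $w$ is a growth direction of $Q$, then $V$ imitates the signals $w\rho$ with $\rho$ continuous and nondecreasing.*

*(b) If (4) holds, then $V$ imitates all continuous $(V+\Lambda w_1)$-valued signals.*

*(c) Under Assumption 1, $\operatorname{Im}B$ imitates all continuous signals.*

*Proof.* (a) Put $v_\nu=Q\eta_\nu$. By (3),
$$F(v_\nu)=v_\nu'+M_\nu w_\nu,\qquad v_\nu'\in V,\quad w_\nu\to w,$$
where the exponents of $v_\nu'$, $w_\nu$ and all $z^{\tau_i}v_\nu$ lie in one finite set $E$. Choose a small $\delta>0$ such that no nonzero difference of points of $E$ lies in $\delta\mathbb Z$. Put
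$$m_j=\rho(j\delta)-\rho(j\delta-\delta),\qquad \chi=\sum_{j\delta\le t_1-\min E}\mathbf 1_{[j\delta,\ j\delta+m_j/M_\nu)}.$$
For large $\nu$, these intervals and their translates by $E$ are pairwise disjoint. Therefore $F(v_\nu\chi)=F(v_\nu)\chi$.

Apply the $V$-valued forcing $v=v_\nu\chi-v'_\nu\int\chi$. The signal $r=x[h+v]-v_\nu\chi$ satisfies
$$r=h+w_\nu M_\nu\!\int\!\chi+\int F(r)+\int\big[F(r+v_\nu\chi)-F(v_\nu\chi)-F(r)\big].\tag{8}$$
The last integrand is bounded by $2L\sup_{s\le t}|r(s)|$, however large the pulse is. It vanishes outside $E+\operatorname{supp}\chi$. For fixed $\delta$, this set lies in a set $Z$ of measure $O(1/M_\nu)$ that is common to the compact family of $\rho$'s.

On the relevant interval, $M_\nu\int\chi$ differs from $\rho$ by at most the modulus of continuity of $\rho$ at $2\delta$. Take $\delta$ small and then $\nu$ large. By Gronwall's inequality, $r$ is uniformly bounded and uniformly close to $x[h+w\rho]$. Outside $Z$, it equals $x[h+v]$.

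Finally, replace $\chi$ in the term $v_\nu\chi$ by a very short backward moving average. This changes the forcing arbitrarily little in $L^1$, and only on a slight enlargement of $Z$. The new forcing is continuous and depends continuously on $\rho$. Its advance in time is bounded in terms of $E$.

(b) Fixed matrices over $\Lambda$ split the given signal into a $V$-valued part and a part $\alpha_1w_1\rho$. Replace $\rho$ by a fine piecewise linear interpolation. Write the latter as $\rho_+-\rho_-$, using its positive and negative variations. These depend continuously on $\rho$. Modulo $V$-valued signals, (4) gives
$$\alpha_1w_1(\rho_+-\rho_-)=w_1(\alpha_1\rho_+)+\sum_{i>1}w_i(\alpha_i\rho_-).$$
The signals $\alpha_i\rho_\pm$ are nondecreasing, so (a) applies to each term.

(c) Start with $Q=B$ and apply (b) at most $n$ times, adjoining $w_1$ to $Q$ each time. ∎

### 3.2 An observability matrix without derivatives

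Let $c$ be a row over $\mathcal R$, and put $\Gamma_c=\operatorname{supp}c+\{\tau_0,\dots,\tau_k\}$. Then
$$(cF(\xi))(t)=g_c\big((\xi(t-\gamma))_{\gamma\in\Gamma_c}\big)$$
for a continuous function $g_c$ of finitely many variables.

The *periods* of $g_c$ are the vectors $D$ with $g_c(\cdot+D)=g_c$. They form a closed subgroup of a Euclidean space. Its connected component of zero is a real linear subspace $N_c$, which contains all sufficiently small periods.

Call a row $c'$ with exponents in $\Gamma_c$ *derived from* $c$ if $\sum_\gamma c'(\gamma)D_\gamma=0$ for all $D\in N_c$. Let $\mathcal O$ be the smallest set of rows that contains the rows of $C$ and is closed under this operation. Let $W_*$ be their common kernel.

The space $W_*$ is hidden. Indeed, if $w$ is $W_*$-valued and $c\in\mathcal O$, then the samples of $w$ lie in $N_c$, so $cF(\xi+w)=cF(\xi)$.

Conversely, let $W$ be hidden and $cW=0$. The samples of $W$-valued signals form a linear space of periods of $g_c$, so every row derived from $c$ annihilates $W$. Thus $W_*$ is the largest hidden subspace.

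By Assumption 2, some $n$ rows of $\mathcal O$ form an invertible matrix $O$. Fix a finite set $\mathcal O_0\subseteq\mathcal O$ that contains these rows and chains deriving them from the rows of $C$. Fix $\varepsilon_0>0$ such that, for every $c\in\mathcal O_0$, all periods of $g_c$ of norm at most $\varepsilon_0$ lie in $N_c$.

### 3.3 Lower bound on the order

Pulses that cancel in the plant need not cancel in the model. The second assertion below shows that this can happen only if the model has an extra state.

**Lemma 2.** *Let the plant satisfy Assumptions 1 and 2, and let a model satisfy (7). Then $\tilde n\ge n$. Suppose in addition that some nonzero $e\in\Lambda^{\tilde n}$ satisfies*
$$\tilde C\tilde x[\tilde BU+e\rho]=Cx[BU]\tag{9}$$
*for all continuous $U$ and all continuous nondecreasing $\rho$. Then $\tilde n\ge n+1$.*

*Proof.* Consider the second assertion. Shift $e$ so that its first exponent is $0$. Let $S\ni0$ be a finitely generated semigroup containing the delays of both systems and the exponents of $e$. It contains the exponents of all rows in $\mathcal O$.

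Let $\gamma_0\in S$ be the first exponent of $\det O$. Let $\kappa$ bound the advance in Lemma 1(c), including the advance needed to write an $\operatorname{Im}B$-valued signal as $BU$. For large $t_0$, put
$$\Theta=(t_0-S)\cap[-1,\infty),\qquad \Theta_0=(t_0-\gamma_0-S)\cap[\kappa+3,\infty).$$
Denote their cardinalities by $M$ and $M_0$. The counting function of $S$ grows at most polynomially, so
$$\limsup_{t_0\to\infty}M_0/M=1.\tag{10}$$
It therefore suffices to prove that $(n+1)M_0\le\tilde nM$.

*Placing the plant state.* For $p=(p_\theta)_{\theta\in\Theta_0}\in[-1,1]^{nM_0}$, choose a continuous signal $\xi_p$ that is linear in $p$ and vanishes before $\kappa+2$. Let it equal $\varepsilon_0p_\theta/3$ near each $\theta\in\Theta_0$, and zero near the other points of $t_0-S$.

If $p\ne0$, then $O\xi_p$ is nonzero somewhere on $\Theta$. Otherwise it would vanish on $t_0-S$, and so would $(\det O)\xi_p=(\operatorname{adj}O)O\xi_p$. But the latter is nonzero at $\theta+\gamma_0$, where $\theta$ is the earliest point with $p_\theta\ne0$.

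We have $\xi_p=x[\xi_p-\int F(\xi_p)]$. Lemma 1(c) thus gives signals $U_p$, continuous in $p$ and zero before time $2$, such that $x[BU_p]$ is uniformly close to $\xi_p$ outside a small set independent of $p$. Translate $t_0,\Theta,\Theta_0$ slightly so that $\Theta$ avoids this set.

Introduce the *windows* $[t_0-\gamma,\,t_0-\gamma+\ell]$, $\gamma\in S$, and let $J$ be their union. For small $\ell$, the windows starting in $\Theta$ are disjoint, and all the others lie in $t<0$. Compose $U_p$ with a continuous time change close to the identity, so that it becomes constant on every window and still vanishes before time $1$.

For a signal $v$ of small $L^1$ norm, define the continuous signal
$$d_p=x[BU_p+v]-x[BU_{-p}+v].$$
With sufficiently accurate choices, compactness gives
$$|d_p|\le\varepsilon_0\ \text{on }J,\qquad Od_p\not\equiv0\ \text{on }J,\qquad\text{whenever }|p|=1.\tag{11}$$

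*Making the difference visible.* Put $\Gamma=\bigcup_{c\in\mathcal O_0}\Gamma_c$. Choose $v$ so that, on every subinterval of $[0,t_0+1]$, the vector $(v(t-\gamma))_{\gamma\in\Gamma}$ visits every nonempty open set for a positive amount of time.

Such a $v$ exists with arbitrarily small norm. Enumerate all pairs of a rational interval and a rational sample vector. For each pair, overwrite $v$ with the prescribed values on the translates by $-\Gamma$ of a tiny subinterval. Let the lengths decrease so fast that the integrals have a small sum and later steps spoil less than half of each subinterval.

Let $|p|=1$ and $x=x[BU_{-p}+v]$. Since $BU_{\pm p}$ is constant on each window,
$$\dot d_p=F(x+d_p)-F(x)\quad\text{a.e. on }J.$$
Suppose that $cd_p=0$ on $J$ for some $c\in\mathcal O_0$. Since $J-S\subseteq J$, differentiation gives $cF(x+d_p)=cF(x)$ a.e. on $J$.

Both $x-v$ and $d_p$ are continuous. By the choice of $v$, the samples of $d_p$ at any $t\in J$ therefore form a period of $g_c$; for $t\le1$ they are simply zero. By (11), this period lies in $N_c$. Hence $c'd_p=0$ on $J$ for every row $c'$ derived from $c$.

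It follows that $Cd_p=0$ on $J$ would imply $Od_p=0$ on $J$, contrary to (11). By compactness, there is $\varepsilon_1>0$ such that, for each $|p|=1$, we have $|Cd_p|>\varepsilon_1$ on a subset of $J$ of measure greater than $\varepsilon_1$.

Approximate $v$ in $L^1$ by a continuous signal. Then imitate that signal by some $BU_*$, using Lemma 1(c) with $\mathcal H=\{BU_p\}$. We obtain
$$Cx[B(U_*+U_p)]\not\equiv Cx[B(U_*+U_{-p})]\ \text{on }J,\qquad |p|=1.\tag{12}$$

*Counting the model states.* For $q\in[-1,1]^{M_0}$, let $\rho_q$ rise linearly by $R(1+q_\theta)$ on $[\theta-\sigma,\theta]$ for each $\theta\in\Theta_0$, and be constant elsewhere. Take $\sigma$ so small that these ramps lie between windows and $\tilde L\sigma\exp(\tilde L\sigma)\le1/2$. Also take it below every positive element of $S$. Put
$$\tilde x_{p,q}=\tilde x[\tilde B(U_*+U_p)+e\rho_q].$$

Suppose that $(n+1)M_0>\tilde nM$. The Borsuk–Ulam theorem states that a continuous map from a sphere of dimension $N$ to $\mathbb R^N$ identifies two antipodal points. It gives a point $(p,q)$ on the boundary of the cube such that $\tilde d=\tilde x_{p,q}-\tilde x_{-p,-q}$ vanishes on $\Theta$.

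Thus $\tilde d$ vanishes at the left end of every window. The difference of the two forcings is constant on every window. Gronwall's inequality for $\sup_{\gamma\in S}|\tilde d(t_0-\gamma+s)|$, $0\le s\le\ell$, now gives $\tilde d=0$ on $J$. By (9) and (12), $|p|<1$. Therefore $|q|=1$.

On the other hand, each $R|q_\theta|$ has a bound independent of $R$. Assume this for all points of $\Theta_0$ before $\theta$. Up to time $\theta$, the difference of the forcings is then a bounded term plus one ramp of height $2Rq_\theta e(0)$. Gronwall's inequality and the choice of $\sigma$ give
$$0=|\tilde d(\theta)|\ge R|q_\theta|\,|e(0)|-K,$$
with $K$ independent of $R$. This completes the induction, and it contradicts $|q|=1$ for large $R$.

For the first assertion, omit $e$ and $q$. The same argument gives $nM_0\le\tilde nM$, and (10) applies. ∎

### 3.4 Construction of the change of state

From now on, let $\tilde n=n$. Consider the product system with drift $\mathbf F=(F,\tilde F)$.

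Call a subspace $\mathbf V\subseteq\Lambda^n\times\Lambda^n$ *admissible* if it is spanned by vectors over $\mathcal R$, contains the columns of $\operatorname{col}\{B,\tilde B\}$, and satisfies
$$Cx[h]=\tilde C\tilde x[\tilde h]\tag{13}$$
for all continuous $\mathbf V$-valued $(h,\tilde h)$. By (7), such subspaces exist. Choose one of maximal dimension, $\mathbf V=\operatorname{Im}\mathbf Q$ with $\mathbf Q=\operatorname{col}\{Q,\tilde Q\}$ over $\mathcal R$, and put $V=\operatorname{Im}Q$.

Equality (13) survives the addition of any forcing that $\mathbf V$ imitates. This is because the approximating outputs converge in measure and their limits are continuous. Lemma 2 has the following consequence.

(∗) *Let $\mathbf w$ have its first component in $V$. If (13) survives the addition of $\mathbf w\rho$ for every continuous nondecreasing $\rho$, then $\mathbf w\in\mathbf V$.*

Indeed, subtract from $\mathbf w$ an element of $\mathbf V$ with the same first component. The result $(0,e)$ satisfies (9), so $e=0$. For the same reason, $\mathbf V$ contains no nonzero vector $(0,e)$.

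Suppose that $V\ne\Lambda^n$, and take $w_i,\alpha_i$ from Assumption 1. Let $\eta_\nu,M_\nu$ define $w_i$ in (3). Let $M_\nu'$ be the norm of the class of $\mathbf F(\mathbf Q\eta_\nu)$ modulo $\mathbf V$, in a finite-dimensional real space containing these classes. Projection to the first component shows that $M_\nu/M'_\nu$ is eventually bounded.

Along a subsequence, the normalized classes converge to a growth direction $\mathbf w_i\notin\mathbf V$ of $\mathbf Q$. Its first component is $\lambda_iw_i$ modulo $V$, with $\lambda_i\ge0$. Lemma 1(a) and (∗) exclude $\lambda_i=0$, so we may rescale to $\lambda_i=1$.

The first component of $\sum\alpha_i\mathbf w_i$ now lies in $V$. Each $\alpha_i\rho$ is nondecreasing when $\rho$ is. Hence Lemma 1(a) and (∗) give $\sum\alpha_i\mathbf w_i\in\mathbf V$. By Lemma 1(b), $\mathbf V+\Lambda\mathbf w_1$ is admissible, contrary to maximality.

Thus $V=\Lambda^n$, and $\mathbf V$ is the graph of a matrix $T$ whose entries are ratios of elements of $\mathcal R$. We have $\tilde B=TB$ and
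$$Cx[h]=\tilde C\tilde x[Th]\quad\text{for all continuous }h.\tag{14}$$

If $Te=0$, then (14) gives $Cx[BU+e\rho]=Cx[BU]$. Lemma 2, with the plant as its own model, forces $e=0$. So $T$ is invertible.

By (14), the signal $(C-\tilde CT)h$ is continuously differentiable for every continuous $h$. A nonzero element of $\Lambda$ cannot have this property, since its inverse preserves differentiability. Hence $\tilde CT=C$.

### 3.5 Equality of the nonlinearities

Put $G=T^{-1}\tilde FT$. For a continuous signal $\xi$, take $h=\xi-\int G(\xi)$. Then $\tilde x[Th]=T\xi$. Writing $x[h]=\xi+d$, we obtain
$$\dot d=F(\xi+d)-G(\xi),\qquad Cd=0.\tag{15}$$
The signal $d$ depends continuously, in the locally uniform topology, on $\xi\in L^1_{\rm loc}$ with a fixed starting time.

Suppose that a row $c\in\mathcal O$ satisfies $cd=0$ for every $\xi$. Then $cF(\xi+d)=cG(\xi)$. Fix $\xi$, a time $t$, and another continuous signal $\zeta$. For signals with a common starting time, this identity at $t$ involves finitely many samples. Modify $\xi$ on shrinking neighborhoods of the sample times so that it takes the values of $\zeta$ there. In the limit $d$ is unchanged, and
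$$(cF(\zeta+d))(t)=(cG(\zeta))(t).$$

The choice $\xi=0$ gives $d=0$, and hence $cF=cG$. For general $\xi$, the samples of $d$ at $t$ therefore form a period of $g_c$. They depend continuously on $t$ and vanish for early $t$, so they lie in $N_c$. Thus every row derived from $c$ annihilates $d$.

By induction, $Od=0$, so $d=0$. Equation (15) gives $F=G$ on continuous signals. Each value involves only finitely many samples, so $F=G$ on all signals. This proves (2).

Finally, two matrices satisfying (2) agree on all responses of the plant. By Lemma 1(c), these approximate every continuous signal locally in measure, so the matrices coincide. Theorem 1 is proved. ∎

## 4. Case of bounded nonlinearities

For bounded nonlinearities the assumptions are exact. The weak controllability criterion thus extends to unknown nonlinearities and unmeasured states.

**Theorem 2.** *Let $F(x)=Ax+\varphi(x)$ in (1), with $\varphi$ bounded and globally Lipschitz. The plant is identifiable if and only if (5) and Assumption 2 hold.*

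**Proof.** Sufficiency follows from Theorem 1. For necessity, note that if a model of the same type satisfies (2), then scaling $\xi$ to infinity gives $\tilde AT=TA$. It is therefore enough to construct a model with the same input-output map and $\operatorname{tr}\tilde A\ne\operatorname{tr}A$.

Suppose that Assumption 2 fails. The space $W_*\neq\{0\}$ is the kernel of rows over $\mathcal R$. It thus contains a vector $w\in\mathcal R^n$ with nonnegative exponents and some entry $w_i\ne0$. Put $\tilde F(x)=F(x)+wx_i$, keeping $B$ and $C$. This changes the trace by $w_i$.

There is a projector $P$ onto $W_*$ with nonnegative exponents. To obtain it, take a basis matrix and select a maximal nonzero minor with the least first exponent. Multiply the basis matrix by the inverse of that submatrix and then by the corresponding row selection. Cramer's rule gives the required exponents.

Since $W_*$ is hidden, $d=\tilde x-x$ satisfies
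$$(I-P)\dot d=(I-P)\big[F(x+d)-F(x+Pd)\big].$$
Gronwall's inequality gives $(I-P)d=0$, and so $Cd=0$.

Suppose next that (5) fails. Choose a nonzero row $c$ over $\mathcal R$, with nonnegative exponents, such that $cA^jB=0$ for all $j$. This row annihilates every response of the linear part. Hence $cx=c(X*\varphi(x))$, where $X$ is the fundamental matrix of $\dot x=Ax$.

For $t\ge0$, the fundamental matrix of a linear retarded equation is an exponential polynomial plus an exponentially decaying term (Hale and Verduyn Lunel, 1993, Chapter 7). A suitable real polynomial $q=\prod_\lambda(1-e^\lambda z)^{m_\lambda}$ annihilates the first part for large $t$. Then $qX$ is integrable, and $|qcx|\le K$ for all inputs and all times.

Let $\operatorname{dz}(s)=\operatorname{sign}(s)\max(|s|-K,0)$, choose $i$ with $c_i\ne0$, and put
$$\tilde F(x)=F(x)+e_i\operatorname{dz}(qcx).$$
The added term vanishes along every response. It changes the trace of the linear part by $qc_i\ne0$. ∎

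## 5. Single experiments, delays and non-Lipschitz terms

Under stability, neither a family of experiments nor a known initial function is needed.

**Theorem 3.** *For each input dimension there is one smooth unbounded input $u_*$ with the following property. Let a plant and a model be globally exponentially stable for $u=0$, and start them from arbitrary continuous initial functions. If $y(t)-\tilde y(t)\to0$ under $u_*$, then their input-output maps coincide. If also Assumptions 1 and 2 hold and $\tilde n\le n$, then they are linearly equivalent.*

**Proof.** For each integer $H\ge1$, take a countable set of smooth compactly supported inputs that is dense in $L^1(0,H)$. List all these tests so that each occurs infinitely often. Apply test $j$ on $[s_j,t_j]$, and then apply zero input until
$$s_{j+1}=t_j+j(1+t_j+I_j),\qquad I_j=\int_0^{t_j}|u_*|.$$
For either system, the history at $t_j+\tau_k$ is bounded by $K(1+I_j)e^{Lt_j}$. By exponential stability, the history at $s_{j+1}$ tends to zero.

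Along the repetitions of any fixed test, both shifted outputs therefore converge to the corresponding responses from rest. These responses must coincide. Density and Theorem 1 complete the proof. ∎

If the state is measured, so that $C=\tilde C=I$, then $T=I$ and the whole equation is determined. With hidden states, $T$ may move delays. For additive networks, the only such freedom is the componentwise time shift studied by Lücken et al. (2013).

**Corollary 1.** *Let a plant satisfying Assumptions 1 and 2 have the form*
$$\dot x_j(t)=\sum_{l,\tau}f_{jl\tau}(x_l(t-\tau))+(Bu)_j(t),\qquad f_{jl\tau}(0)=0.$$
*Suppose that for each $l$ some $f_{jl\tau}$ is nonlinear. Let a model of this additive form, with at most $n$ nodes, have the same input-output map. Then, after relabeling, there are real $\mu_j\ne0$ and $\theta_j$ such that*
$$\tilde x_j(t)=\mu_jx_j(t-\theta_j),\qquad \tilde f_{j,l,\tau+\theta_j-\theta_l}(\mu_ls)=\mu_jf_{jl\tau}(s).$$
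*In particular, the graph and the total delay around each cycle are determined.*

**Proof.** We use the differencing argument for ridge functions (cf. Diaconis and Shahshahani, 1984). Fix a nonlinear $f_{jl\tau}$. Evaluate component $j$ of $F(\xi)=T^{-1}\tilde F(T\xi)$ at time $0$, on signals supported in $[-H,\infty)$. This is a finite identity among functions of the linear forms $\xi_i(\theta)$ and $(T\xi)_i(\theta)$.

Suppose that no row of $T$ has the form $\mu z^\theta e_l^{\rm T}$. For each $i$, only one $\theta$ gives $(T\xi)_i(\theta)$ the latest sample time $-\tau$. Hence, for large $H$, no other form in the identity is a nonzero multiple of $\xi_l(-\tau)$.

Each other form is then removed by taking a difference in a direction that fixes it and changes $\xi_l(-\tau)$ by any prescribed amount. So all differences of some order of $f_{jl\tau}$ vanish. This continuous function is a polynomial, and it is linear because it is Lipschitz. That is a contradiction.

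Thus $T$ is a permutation of $\operatorname{diag}\{\mu_jz^{\theta_j}\}$. Substituting $\xi=se_l\in\mathcal R^n$ into (2) gives the formula for the edges. ∎

Polynomial output terms are allowed if they enter the plant through its input directions.

**Corollary 2.** *Let the output be scalar. Add terms $\sum_{d=2}^DG_dy^d$ and $\sum_{d=2}^D\tilde G_d\tilde y^d$, with finitely many point delays, to the plant and model equations. Suppose that both drifts are linear plus sublinear and that:*

- *the plant satisfies (5), (6) and $G_d=Bg_d$, with $g_d$ over $\Lambda$;*
- *the model has $\tilde n\le n$ and satisfies the analogue of (6);*
- *the model reproduces every globally defined input-output pair of the plant from rest.*

*Then (2) holds and $\tilde G_d=TG_d$.*

**Proof.** Let $y$ be the response of the Lipschitz part of the plant to $u_0$. It is also the response of the full plant to $u_0-\sum g_dy^d$. Hence
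$$\dot{\tilde x}=\tilde F(\tilde x)+\tilde Bu_0+\sum_d\Delta_dy^d,\qquad \tilde C\tilde x=y,\qquad \Delta_d=\tilde G_d-\tilde Bg_d.$$

Suppose that some $\Delta_d\ne0$, and take the largest such $d$. Choose $u_0$ whose linear response $y_\infty$ is nonzero. Replace $u_0$ by $\lambda u_0$, divide the equation by $\lambda^d$, and let $\lambda\to\infty$. The limit satisfies
$$\dot\zeta=\tilde A\zeta+\Delta_dy_\infty^d,\qquad \tilde C\zeta=0.$$

By Titchmarsh's theorem, the convolution of two nonzero locally integrable signals is nonzero. So the impulse response of $(\tilde A,\Delta_d,\tilde C)$ vanishes. The jumps of its successive derivatives give $\tilde C\tilde A^j\Delta_d=0$ for all $j$, whence $\Delta_d=0$.

Thus all $\Delta_d$ vanish, and Theorem 1 applies to the Lipschitz parts. Finally, $\tilde G_d=\tilde Bg_d=TG_d$. ∎

## 6. Example

Take the plant simulated by Furtat and Orlov (2020), with the cube root replaced on $[-1,1]$ by the identity to make it Lipschitz. Denoting this function by $\sigma$, we have
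$$
\begin{aligned}
\dot x_1&=x_2,\qquad y=x_1+3x_2,\\
\dot x_2&=-(2+0.1z)x_1-(4-0.2z)x_2-z^{1.7}\big(0.5\sigma(x_1)+0.8\sigma(x_2)\big)-2y^2+(1-z^{2.3})u.
\end{aligned}
$$
The determinants in (5) and (6) are $-(1-z^{2.3})^2$ and $7+1.5z$. The quadratic term is matched, with $g_2=-2/(1-z^{2.3})$. So Corollary 2 applies.

Suppose that a model as in Corollary 2 has an additive Lipschitz part and the output row $[1\ \ 3]$. Corollary 1 then leaves only $\tilde x=x$ and the relabeling $\tilde x=(3x_2,x_1/3)$. The three delays, the linear terms and the nonlinear terms are thus determined without a list of candidate delays and without knowledge of $\sigma$.

The restrictions of the theory are illustrated by the oscillator
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+u,\qquad y=x_2,$$
which satisfies (5) and (6).

1. *Linear growth cannot replace the Lipschitz condition.* The coordinate $\tilde x_1=x_1+\frac12\sin x_1$ gives a smooth nonlinear realization of order two with linear growth.

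2. *Distributed delays must be excluded.* The coordinate $\tilde x_1=x_1+\int_{t-1}^t\tanh x_2(s)\,ds$ gives a nonlinear realization whose drift is a globally Lipschitz functional.

3. *Controllability near the origin is insufficient.* If the first equation is changed to $\dot x_1=\tanh x_2$, the linearization stays the same. However, (5) fails, so the plant is not identifiable by Theorem 2.

4. *Matching cannot be dropped in Corollary 2.* If $\dot x_1=x_2+y^2$, then $x_1(t)-x_1(t-1)\ge-1/4$. Any bounded Lipschitz function of this difference that vanishes on $[-1/4,\infty)$ can be added to the drift unnoticed.

## 7. Conclusions

A globally Lipschitz plant with point delays that is controllable at infinity and has no hidden subspace has minimal order among all models of the form (1). Its input-output map determines it, among models of that order, up to a linear change of state over the field of delay operators. For bounded nonlinearities, weak controllability and the absence of a hidden subspace are necessary and sufficient.

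Large inputs are essential, since an unknown Lipschitz function is unconstrained wherever the state does not go. Necessity of Assumption 1 for general unbounded nonlinearities is not claimed. Error bounds under noise and a recursive identifier for this class remain open.
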